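# METRICS OF NEGATIVE TYPE AND LOCALLY ℓ₁ METRICS EMBED IN NO NORMED SPACE OF FINITE COTYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metrics of negative type, and metrics whose small subspaces embed into $\ell_1$, are the standard relaxations of $\ell_1$ metrics. We show that a Banach space hosts either family with bounded distortion only if it hosts all finite metrics. For every Banach space $Y$ of finite cotype there is $\alpha>0$ such that some metrics of negative type on at most $n$ points need distortion $\Omega((\log n)^\alpha)$ in $Y$. For fixed $r$ and $\epsilon>0$, and any $k\le n$, we also construct a metric on at most $n$ points whose $r$-point subspaces embed isometrically into $\ell_1$, whose $k$-point subspaces embed with distortion $1+\epsilon$, and which needs distortion $\Omega((\log(n/k))^{1/(5q)})$ in every space of cotype $q$. The implied constants depend on $r$, $\epsilon$, and the target. A Euclidean version holds with local distortion $O(\sqrt q)$ and exponent $1/(18q)$.

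**Key words.** negative type, local-global tradeoffs, cotype, distortion

## 1. Introduction.

A metric whose small subspaces all embed into $\ell_1$ can be far from $\ell_1$. Perhaps the target is simply too small. Is there a larger normed space that accommodates all such metrics? The space $\ell_\infty$ does, but it contains every finite metric, so the local hypothesis plays no role. By the Maurey–Pisier theorem [21], the Banach spaces that are not universal in this way are exactly those of *finite cotype*. This paper asks whether any of them will do.

The question comes from the work of Arora, Lovász, Newman, Rabani, Rabinovich, and Vempala [3] on *baseline* classes of metrics. These are hereditary cones that contain the $\ell_1$ metrics and serve as relaxations in cut problems. The main examples are the metrics of negative type and the metrics that are locally in $\ell_1$. Both classes omit some finite metric, and Mendel and Naor [22] showed that omitting a finite metric is the nonlinear counterpart of having finite cotype. It is therefore natural to hope that each class fits into a normed space of finite cotype.

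There is recent evidence for this hope. Cheng and Liu [12] proved that for every $\theta<1$, all metrics of the form $d^\theta$ embed isometrically into Banach spaces of uniformly bounded finite cotype. The metrics used in [3, Theorem 3.7] to separate the $k$-gonal metrics from $\ell_1$ have this form. So for them, enlarging the target does work. We show that it fails in general.

Our first result (Theorem 4.1) concerns negative type. For every Banach space $Y$ of finite cotype, there are metrics of negative type on at most $n$ points that need distortion $\Omega((\log n)^\alpha)$ in $Y$. Here $\alpha>0$ depends only on the cotype of $Y$ and its cotype constant. Thus the Goemans–Linial conjecture, that negative type metrics embed into $\ell_1$ with bounded distortion, stays false when $\ell_1$ is replaced by any nonuniversal Banach space. It follows that a metric space can omit a five-point metric and still embed in no Banach space of finite cotype (Corollary 4.3). The proof uses only the Hahn–Banach theorem and trigonometric polynomials. For $Y=\ell_1$ it is a short disproof of the conjecture with a polylogarithmic gap.

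Next, in Theorem 5.1, we treat local constraints. Fix $r$ and $\epsilon$, and let $k\le n$. We construct one metric on at most $n$ points whose $r$-point subspaces embed isometrically into $\ell_1$ and whose $k$-point subspaces embed with distortion $1+\epsilon$. It needs distortion $\Omega((\log(n/k))^{1/(5q)})$ in every space of cotype $q$. In particular, Deza's question, whether 5-gonal metrics embed into $\ell_1$ with bounded distortion, has a negative answer for every nonuniversal normed target.

Finally, Theorem 6.1 gives, for each $q$, metrics whose $k$-point subspaces embed into $\ell_2$ with distortion $O(\sqrt q)$, and which need distortion $\Omega((\log(n/k))^{1/(18q)})$ in every space of cotype $q$.

All three results start from one obstruction, a thin slab around a Euclidean subspace of a normed space that contains many copies of $\ell_\infty^p$. The slab is Euclidean at large scales. At small scales it forces every Lipschitz map into a space of finite cotype to contract the Euclidean directions. We hide the small scales by passing to a covering space. The cover improves the local geometry, but it does not help a map into a *normed* space, because such a map can be averaged over the fibers.

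**Earlier work.** The Goemans–Linial conjecture was disproved by Khot and Vishnoi [16]. Lee and Naor [19] and Cheeger and Kleiner [10] gave a counterexample based on the Heisenberg group. The gap was shown to be polylogarithmic in [11] and to be $\Omega(\sqrt{\log n})$ in [24], which is optimal [8] (see also [2]). The Heisenberg examples also rule out uniformly convex targets [18]. For locally constrained metrics, the lower bounds of [3] were sharpened by Charikar, Makarychev, and Makarychev [9], who obtained $\Omega(\log(n/k))$ for the target $\ell_1$. We know of no earlier bound, for either class, that covers all spaces of finite cotype. For $\ell_1$ itself our exponents are weaker than those of [9, 24].

Several ingredients are borrowed. Linearizing a Lipschitz map by averaging goes back to Lindenstrauss [20] and Bourgain [7], and it underlies the proofs of metric cotype inequalities [22, 15]. Neighborhoods of Euclidean subspaces as obstructions to extension are in the spirit of [20], and Lemma 3.1 is an estimate of Kwapień–Schütt type [17]. Abelian covers were used to produce $\ell_1$ metrics in [4]. Random covers are studied in [1], and related random extensions of graphs give lower bounds for 0-extension in [25]. The random forests of section 5 come from [3, Claim 3.14], and the transform $1-e^{-t}$ is used as in [9].

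## 2. Preliminaries.

We write $c_Y(X)$ for the infimal distortion of an embedding of the metric space $X$ into $Y$. A Banach space $Y$ has *cotype* $q\in[2,\infty)$ *with constant* $C\ge1$ if, for all finite families $u_j\in Y$,
$$\Big(\sum_j\|u_j\|^q\Big)^{1/q}\le C\,\mathbb E\Big\|\sum_j\sigma_ju_j\Big\|,$$
where the $\sigma_j$ are independent uniform signs. A Banach space with no finite cotype contains every $\ell_\infty^m$, and hence every finite metric, with distortion arbitrarily close to 1 [21].

A symmetric function $\rho$ on $X\times X$ that vanishes on the diagonal is of *negative type* if $\sum_{x,y}c_xc_y\rho(x,y)\le0$ for all finitely supported real $(c_x)$ with $\sum_x c_x=0$. Such functions form a convex cone. It contains $1-\cos(\phi(x)-\phi(y))$ for every real function $\phi$. A *metric of negative type* must also satisfy the triangle inequality.

The cut metric $\delta_U$ equals 1 on the pairs separated by $U$ and 0 on the others. The finite $\ell_1$ metrics are the nonnegative combinations of cut metrics. Euclidean metrics are $\ell_1$ metrics, and $\ell_1$ metrics are of negative type. See [13] for these facts.

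For $g>0$ let $\omega_g(t)=g(1-e^{-t/g})$, with $\omega_g(\infty)=g$. Then
$$(1-1/e)\min(t,g)\le\omega_g(t)\le\min(t,g),\qquad \omega_g(s)+\omega_g(t)-\omega_g(s+t)=\frac{\omega_g(s)\omega_g(t)}g. \tag{1}$$
If $d=\sum_U\lambda_U\delta_U$ is an $\ell_1$ metric, so is $\omega_g(d)$. To see this, start from a constant random sign, and flip it on each $U$ independently with probability $(1-e^{-\lambda_U/g})/2$. The resulting function $\sigma$ has $\mathbb E\,\sigma(x)\sigma(y)=e^{-d(x,y)/g}$, so
$$\omega_g(d)=2g\,\mathbb E\,\delta_{\{\sigma=1\}}. \tag{2}$$
The same formula holds for the path metric $d_F$ of a forest $F$, with one flip for each edge and an independent initial sign for each component. The distance between different components is $\infty$.

## 3. The obstruction—A slab around Euclidean space.

Let $b$ be a power of two, let $h\ge1$, and assume that $p=b^h\ge8$. Let $P$ be the plane over the field with $p$ elements. By a *line* we mean one of the $p^2$ nonvertical lines. Each line has $p$ points, each point lies on $p$ lines, and two points lie on at most one line. Let $I$ be the set of the $p^3$ incident pairs $(i,L)$. Define $\iota:\mathbb R^P\to\mathbb R^I$ and a norm $N$ on $\mathbb R^I$ by
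$$(\iota a)_{i,L}=a_i,\qquad N(z)=\sum_L\max_{i\in L}|z_{i,L}|.$$
Note that $N(z)\le\|z\|_1$ and $N(\iota a)\le p\|a\|_1$.

**Lemma 3.1.** *For every $a\in\mathbb R^P$, $N(\iota a)\ge\frac p3\|a\|_2$.*

*Proof.* Order the points so that $|a_{i_1}|\ge|a_{i_2}|\ge\cdots$, and let $s=\sum_{j\le p}|a_{i_j}|$. At least $p-j+1$ of the lines through $i_j$ contain no earlier point. Hence
$$N(\iota a)\ge\sum_{j\le p}(p-j+1)|a_{i_j}|\ge ps/2,$$
by Chebyshev's sum inequality. On the other hand, $\|a\|_2^2\le s^2+p^2(s/p)^2=2s^2$. ∎

Identify the points of each line with $[b]^h$. A *product pattern* is a function $j\mapsto\sigma^{(1)}_{j_1}\cdots\sigma^{(h)}_{j_h}$ on $[b]^h$, where each $\sigma^{(m)}\in\{-1,1\}^b$. Let $\Gamma$ be the set of pairs consisting of a line and a product pattern, so $|\Gamma|\le p^22^{bh}$. Each $\gamma\in\Gamma$ gives a vector $\sigma_\gamma\in\mathbb R^I$, supported on the incidences of its line, with $N(\sigma_\gamma)=1$.

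For a positive integer $T$, the *slab* $B$ is the graph on the vertices
$$(a,w)\in\{0,\dots,T\}^P\times\{0,\dots,p^2+1\}^I.$$
It has three kinds of edges, present whenever both ends are vertices:

- *unit edges*, joining $(a,w)$ to $(a,w+e_t)$, for $t\in I$;
- *sign edges*, joining $(a,w)$ to $(a,w+\sigma_\gamma)$, for $\gamma\in\Gamma$;
- *transfer edges*, joining $(a+e_i,w)$ to $(a,w+\iota e_i)$, for $i\in P$.

One should think of $(a,w)$ as the point $\iota a+w$. We call $a$ its *position*. If $X=B\times Z$, the *fiber* over $v\in B$ is $\{v\}\times Z$, and its points have the position of $v$.

**Lemma 3.2.** *Let $Z$ be finite, and let $\rho$ be a metric on $X=B\times Z$ with the following properties.*

1. *For every edge of $B$, some bijection between the two fibers moves points by at most $\Lambda$ on average.*
2. *Points with the same position are at distance at most $KT$.*
3. *Points whose positions differ by $Te_i$, for some $i$, are at distance at least $\kappa pT$.*

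*If $Y$ has cotype $q$ with constant $C$, then*
$$c_Y(X)\ge\frac{\kappa}{(2K+6\Lambda)\beta},\qquad\text{where }\beta=C^hp^{-1/q}.$$

*Proof.* Let $f:X\to Y$ satisfy $\rho(x,y)\le\|f(x)-f(y)\|\le D\rho(x,y)$. Let $F(v)$ be the average of $f$ on the fiber over $v$. By property 1, $F$ changes by at most $\Lambda D$ along each edge of $B$.

Let $w$ be uniform in $\{1,\dots,p^2\}^I$. Fix $a$, and put
$$\bar F(a)=\mathbb E F(a,w),\qquad u_t=\mathbb E[F(a,w+e_t)-F(a,w)].$$
If $z\in\{-1,0,1\}^I$ has at most $p$ nonzero entries, then
$$\Big\|\mathbb E[F(a,w+z)-F(a,w)]-\sum_tz_tu_t\Big\|\le2\Lambda D. \tag{3}$$
Indeed, pass from $w$ to $w+z$ one coordinate at a time. The increment in coordinate $t$ is $z_t[F(a,w+y+e_t)-F(a,w+y)]$, for some $y\in\{-1,0,1\}^I$ with at most $p$ nonzero entries. The laws of $w$ and $w+y$ are at total variation distance at most $1/p$. So the expected increment is within $2\Lambda D/p$ of $z_tu_t$, and (3) follows.

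Taking $z=\sigma_\gamma$ and using the sign edges gives $\|\sum_t(\sigma_\gamma)_tu_t\|\le3\Lambda D$. By cotype and Hölder's inequality, the average norm of $b$ vectors is at most $Cb^{-1/q}$ times the expected norm of their sum with random signs. Apply this to each of the $h$ indices of $[b]^h$ in turn. For every line $L$ we obtain
$$\frac1p\sum_{i\in L}\|u_{i,L}\|\le3\beta\Lambda D. \tag{4}$$

Now let $a\in\{0,\dots,T-1\}^P$. The transfer edges and (3), with $z=\iota e_i$, give
$$\|\bar F(a+e_i)-\bar F(a)\|\le3\Lambda D+\sum_{L\ni i}\|u_{i,L}\|.$$
By (4) and $p\beta\ge1$, the average of the right side over $i\in P$ is at most $6p\beta\Lambda D$. Average over $a$ as well, and sum along the $i$th coordinate. It follows that there are $i$ and $a$, with $a_i=0$, such that
$$\|\bar F(a+Te_i)-\bar F(a)\|\le6Tp\beta\Lambda D.$$
By property 2, $\|f(x)-\bar F(a')\|\le KTD$ for every point $x$ in position $a'$. Property 3 now gives $\kappa pT\le2KTD+6Tp\beta\Lambda D$. Use $p\beta\ge1$ once more. ∎

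## 4. Lower bounds—When the whole space is of negative type.

**Theorem 4.1.** *For every $q\in[2,\infty)$ and $C\ge1$ there are $\alpha,c>0$ with the following property. For every $n\ge2$ there is a metric space $X$ of negative type, with at most $n$ points, such that*
$$c_Y(X)\ge c(\log n)^\alpha$$
*for every Banach space $Y$ of cotype $q$ with constant $C$.*

The metric will have two main parts. The first is a function of negative type on the slab, which changes slowly along edges but violates the triangle inequality. The second is an $\ell_1$ metric on an abelian cover of the slab, which repairs the violations. The next lemma provides the first part. We state it, derive the theorem, and then prove it.

For $\theta\in(\mathbb R/2\pi\mathbb Z)^P$ let
$$\varphi_0(\theta)=\Big(\sum_{i\in P}(2-2\cos\theta_i)\Big)^{1/2}.$$
Then $\varphi_0(\theta-\theta')$ is a Euclidean metric. The function $\varphi_0$ is even, subadditive, and 1-Lipschitz. For $v=(a,w)\in\mathbb R^P\times\mathbb R^I$ put
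$$|v|=N(\iota a+w)+\|a\|_1,$$
and let $\partial_v$ denote the derivative in direction $v$. Let $\mathcal D=\{(a,w):\|w\|_\infty\le p^2+1\}$. This set is convex, and it contains the difference of any two vertices of $B$.

**Lemma 4.2.** *There are an integer $T$ with $\log T=O(p^2\log p)$, and smooth even functions $\psi,\psi_0$ on $\mathbb R^P\times\mathbb R^I$, such that $\psi(v-v')$ is of negative type and the following hold on $\mathcal D$.*

1. *$|\psi-\psi_0|\le1/4$, and $\psi_0(0,w)=0$.*
2. *$\big|\psi_0(a,w)-\frac{pT}{3\pi}\varphi_0(\pi a/T)\big|\le T/3$.*
3. *$|\partial_v\psi_0|\le|v|$ and $|\partial_v\partial_{v'}\psi_0|\le4p^5|v||v'|/T$, for all directions $v,v'$.*

*Proof of Theorem 4.1.* Let $b$ be the least power of two with $b\ge\max(8,C^{2q})$. For $p=b^h$ we then have $\beta\le p^{-1/(2q)}$. Take $T$ from Lemma 4.2, and let $X=B\times\{1,\dots,T\}^\Gamma$. For $x=(a,w,\mu)\in X$ write $\bar x=(a,w)$ and
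$$\lambda(x)=\Big(a,\ \mu,\ w+\iota a-\sum_\gamma\mu_\gamma\sigma_\gamma\Big),\qquad d_1(x,y)=\|\lambda(x)-\lambda(y)\|_1.$$
Since $N\le\|\cdot\|_1$ and $N(\sigma_\gamma)=1$, we have
$$|\bar x-\bar y|\le d_1(x,y). \tag{5}$$
Let $J=\log_2(4p^5)$ and $g_j=2^{-j}T$, and define
$$\rho(x,y)=\mathbf 1_{x\ne y}+12\sum_{j=0}^J\omega_{g_j}(d_1(x,y))+\psi(\bar x-\bar y).$$
Each term is of negative type, so $\rho$ is too.

We check the triangle inequality. Let $x,y,z$ be distinct, and let $s\le t$ be the numbers $d_1(x,y)$ and $d_1(y,z)$ in increasing order. Put $v=\bar x-\bar y$, $v'=\bar y-\bar z$, and
$$V=\psi_0(v+v')-\psi_0(v)-\psi_0(v').$$
The parallelogram spanned by $v$ and $v'$ lies in $\mathcal D$. By (5) and the two bounds in part 3 of the lemma, $V\le2s$ and $V\le st/g_J$. By part 2 and the subadditivity of $\varphi_0$, also $V\le T$.

By (1), the metric $\omega_{g_j}(d_1)$ satisfies this triangle inequality with slack at least
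$$S_j=0.39\,\min(s,g_j)\min(t,g_j)/g_j.$$
There are three cases.

- If $t\ge T$, then $S_0=0.39\min(s,T)\ge0.19V$.
- If $t\le g_J$, then $S_J=0.39\,st/g_J\ge0.39V$.
- Otherwise, choose $j$ with $g_j\le t<2g_j$. Then $S_j\ge0.39\,s/2\ge0.09V$.

In every case $12\sum_jS_j\ge V$. Replacing $\psi_0$ by $\psi$ changes $V$ by at most $3/4$, and the term $\mathbf 1_{x\ne y}$ has slack 1. So $\rho$ is a metric.

Next we verify the hypotheses of Lemma 3.2. Points with the same position are at distance at most $1+24T+1/4\le26T$. If the positions differ by $Te_i$, then part 2 and $\varphi_0(\pi e_i)=2$ give
$$\rho\ge\frac{2pT}{3\pi}-\frac T3-\frac14\ge\frac{pT}6.$$
If $d_1(x,y)=1$, then (5) and parts 1 and 3 give $\rho(x,y)\le15(J+1)$.

Over a unit edge or a transfer edge, match the points with equal $\mu$. All these pairs have $d_1=1$. Over the sign edge from $(a,w)$ to $(a,w+\sigma_\gamma)$, increase $\mu_\gamma$ by one, cyclically. All but a fraction $1/T$ of the matched pairs have $d_1=1$, and the others are at distance at most $26T$. Thus Lemma 3.2 applies with $\kappa=1/6$, $K=26$, and $\Lambda=15(J+1)+26$. It gives
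$$c_Y(X)=\Omega\big(p^{1/(2q)}/\log p\big).$$

Finally, $|\Gamma|\le p^{b+2}$, so $\log|X|\le c_0p^{b+5}$ for an absolute constant $c_0$. Choose the largest $h$ with $c_0p^{b+5}\le\log n$. This proves the theorem with $\alpha=1/(3q(b+5))$. If there is no such $h$, then $n$ is bounded in terms of $q$ and $C$, and the claim is trivial for small $c$. ∎

*Proof of Lemma 4.2.* Let $Q=p^4$. Let $\mathcal K$ be the product, over $i\in P$, of the Fejér kernels $\sum_{|m|<Q}(1-|m|/Q)e^{\mathrm im\theta_i}$. It is an even probability density with nonnegative Fourier coefficients, and under it $\mathbb E(2-2\cos\theta_i)=2/Q$. Put $\varphi=\varphi_0*\mathcal K$. By subadditivity and the Cauchy–Schwarz inequality,
$$|\varphi-\varphi_0|\le(2p^2/Q)^{1/2}=\sqrt2/p. \tag{6}$$
Since $\varphi_0(\theta-\theta')$ is of negative type, $\hat\varphi_0(\xi)\le0$ for all $\xi\ne0$. The same is then true of $\varphi$. So $\varphi(\theta)-\varphi(0)$ is a nonnegative combination of the functions $1-\cos\langle\xi,\theta\rangle$.

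We extend the gradient of $\varphi$ to the directions transverse to $\iota(\mathbb R^P)$. Let $u\in\mathbb R^P$ have $\|u\|_2\le1$. By Lemma 3.1 and the Hahn–Banach theorem, there is $y\in\mathbb R^I$ with
$$|\langle y,z\rangle|\le N(z)\ \text{ for all }z,\qquad\langle y,\iota a\rangle=\tfrac p3\langle u,a\rangle\ \text{ for all }a.$$
Let $y(u)$ be the solution of least Euclidean norm. It is an odd Borel function of $u$. Define $H=y(\nabla\varphi_0)*\mathcal K$. Then $H$ is odd, and
$$|\langle H(\theta),z\rangle|\le N(z),\qquad\langle H(\theta),\iota a\rangle=\tfrac p3\langle\nabla\varphi(\theta),a\rangle. \tag{7}$$
Moreover $H(\theta)=\sum_\xi c_\xi\sin\langle\xi,\theta\rangle$, where $\xi$ ranges over the integer vectors with $\|\xi\|_\infty<Q$, and $\|c_\xi\|_\infty\le1$. All sums over $\xi$ below have this range.

The number of terms is at most $M=(2Q)^{p^2}$. On $\mathcal D$ we have $\|w\|_1\le G=2p^5$. Set
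$$\nu=2MG^2,\qquad A=2\nu M+G,\qquad T=100\,QA.$$
Then $\log T=O(p^2\log p)$. Writing $\theta=\pi a/T$, define
$$\psi(a,w)=\frac{pT}{3\pi}\big(\varphi(\theta)-\varphi(0)\big)+\nu\sum_\xi\Big[1-\cos\Big(\langle\xi,\theta\rangle+\frac{\langle c_\xi,w\rangle}\nu\Big)\Big],$$
$$\psi_0(a,w)=\frac{pT}{3\pi}\big(\varphi(\theta)-\varphi(0)\big)+\chi(\theta,w),$$
where
$$\chi(\theta,w)=\nu\sum_\xi\big(1-\cos\langle\xi,\theta\rangle\big)+\langle H(\theta),w\rangle.$$
Both functions are even. All the phases are linear in $(a,w)$, so $\psi(v-v')$ is of negative type.

The function $\psi_0$ is the first-order Taylor expansion of $\psi$ in $w$. On $\mathcal D$ the error is at most $MG^2/(2\nu)=1/4$. Also $\psi_0(0,w)=0$, because $H(0)=0$. This proves part 1.

On $\mathcal D$ we have $|\chi|\le A\le T/100$. Together with (6) and $2\sqrt2/(3\pi)<0.31$, this proves part 2.

For part 3, let $v=(a_1,w_1)$ and $v'=(a_2,w_2)$. Let $D_1$ and $D_2$ denote differentiation in the variable $a$ along $a_1$ and $a_2$. By (7),
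$$\partial_v\psi_0=\langle H,\iota a_1+w_1\rangle+D_1\chi.$$
Put $\tau=\pi Q/T$, so that $\tau A\le1$. By Bernstein's inequality, on trigonometric polynomials of degree less than $Q$ in each $\theta_i$, the operator $D_j$ multiplies the supremum norm by at most $\tau\|a_j\|_1$. Hence
$$|\partial_v\psi_0|\le N(\iota a_1+w_1)+\|a_1\|_1=|v|.$$
Differentiating again,
$$\partial_{v'}\partial_v\psi_0=D_2\langle H,\iota a_1+w_1\rangle+D_2D_1\chi+D_1\langle H,w_2\rangle.$$
The first two terms together are at most $\tau|v||v'|$ in absolute value. The third is at most $\tau\|a_1\|_1N(w_2)$, and $N(w_2)\le N(\iota a_2+w_2)+p\|a_2\|_1\le p|v'|$. The total is at most $(p+1)\tau|v||v'|\le4p^5|v||v'|/T$. ∎

**Corollary 4.3.** *If all finite metrics of negative type embed into a Banach space $Y$ with uniformly bounded distortion, then all finite metrics embed into $Y$ with distortion arbitrarily close to 1. Moreover, there is a countable metric space of negative type that admits no bi-Lipschitz embedding into any Banach space of finite cotype.*

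*Proof.* The first statement follows from Theorem 4.1 and the Maurey–Pisier theorem. For the second, take the spaces of Theorem 4.1 for all integer values of $q$, $C$, and $n$, and glue them at a common point. The glued metric is a sum of pullbacks of the given metrics, so it is of negative type. ∎

The metric of the graph $K_{2,3}$ is not of negative type, as the coefficients $3,3,-2,-2,-2$ show. So the space in the corollary does not contain this five-point metric, even almost isometrically.

## 5. Lower bounds—When the small subspaces are close to ℓ₁.

**Theorem 5.1.** *For every $\epsilon\in(0,1)$ and every integer $r\ge2$ there is $c>0$ with the following property. For all $1\le k\le n$ there is a metric space $X$, with at most $n$ points, such that:*

1. *every subspace with at most $r$ points embeds isometrically into $\ell_1$;*
2. *every subspace with at most $k$ points embeds into $\ell_1$ with distortion at most $1+\epsilon$;*
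3. *for every $q\in[2,\infty)$ and every Banach space $Y$ of cotype $q$ with constant $C$,*
$$c_Y(X)\ge\frac cC\Big(\log\frac nk\Big)^{1/(5q)}.$$

In particular, for every fixed $r$, the first statement of Corollary 4.3 also holds for the metrics whose $r$-point subspaces lie in $\ell_1$. It therefore holds for the larger class of $r$-gonal metrics.

In this section and the next, $b=p$, $h=1$, and $T=g=2p^4$. Thus $\beta=Cp^{-1/q}$. The slab has $\log|B|=O(p^3\log p)$, and its maximum degree $\Delta$ satisfies $\log\Delta=O(p)$. Define a norm on $\mathbb R^I$ by
$$\|z\|_*=\min_a\Big(N(z-\iota a)+\tfrac p3\|a\|_2\Big).$$
Then $\|z\|_*\le N(z)$, and Lemma 3.1 gives $\|\iota a\|_*=\frac p3\|a\|_2$. For vertices $v=(a,w)$ and $v'=(a',w')$ of $B$, put
$$m(v,v')=\|\iota(a-a')+w-w'\|_*,\qquad\Phi(v)=\tfrac p3a.$$
The pseudometric $m$ is at most 1 on the edges of $B$. Since $N(w-w')\le p^2(p^2+1)\le g$,
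$$\big|\,m(v,v')-\|\Phi(v)-\Phi(v')\|_2\big|\le g. \tag{8}$$
So $m\le g$ for equal positions, and $m\ge pT/3-g\ge pT/5$ for positions that differ by $Te_i$.

We now replace the abelian cover by a sparse random one. The first lemma is proved in the appendix.

**Lemma 5.2.** *Let $k\ge1$ and $l\ge g$ be integers. There is a graph $G$ on a set $X=B\times[M]$, with $|X|\le ke^{c_0pl}$ for an absolute constant $c_0$, such that:*

1. *$G$ is obtained by placing a perfect matching between the two fibers over each edge of $B$, and then deleting at most $M/g$ edges;*
2. *every nonempty set $U\subseteq X$ with $|U|\le k\Delta^{l+1}$ spans at most $(1+1/l)(|U|-1)$ edges.*

In particular, $G$ has girth greater than $l$. Let $d$ be its path metric, with the value $\infty$ allowed. Regard $m$ and $\Phi$ as functions on $X$ through the projection to $B$. Then $m\le d$.

**Lemma 5.3.** *For every $S\subseteq X$ with $|S|\le k$, there is a random forest $F\subseteq G$, whose vertices include $S$, such that*
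$$\Pr[d_F(x,y)\ne d(x,y)]\le d(x,y)/l\qquad(x,y\in S). \tag{9}$$
*Moreover, every forest $F\subseteq G$ admits a map $u_F$ from its vertices to $\ell_2$ with*
$$\big|\,\|u_F(x)-u_F(y)\|_2-m(x,y)\big|\le5\min(d_F(x,y),g). \tag{10}$$

For $\eta\in(0,1/2)$ define
$$\rho'=\min(d,\ g+m),\qquad\rho=\omega_g(d)+\eta\rho'. \tag{11}$$
Since $m\le d$, the function $\rho'$ is a metric, and $0\le\rho'-m\le\min(d,g)$. Hence $\rho$ is a metric.

**Lemma 5.4.** *If $\eta\le(10r)^{-2r-2}$ and $l\ge2r\lceil g\ln(1/\eta)\rceil$, then every subspace of $(X,\rho)$ with at most $r$ points embeds isometrically into $\ell_1$.*

*Proof of Theorem 5.1.* Let $\eta=\min(\epsilon/108,(10r)^{-2r-2})$. Let $l=\lambda g$, where $\lambda$ is an integer with $\lambda\ge6/\epsilon$ and $\lambda\ge2r(1+\ln(1/\eta))$. Choose the largest power of two $p\ge8$ with $c_0pl\le\log(n/k)$. Then $p$ is at least a constant multiple of $(\log(n/k))^{1/5}$, the constant depending only on $\epsilon$ and $r$. If there is no such $p$, a two-point or one-point space proves the theorem for small $c$. Take $X$ from Lemma 5.2, with the metric (11).

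Statement 1 is Lemma 5.4. For statement 2, let $|S|\le k$, take $F$ from Lemma 5.3, and define on $S$
$$\rho^*(x,y)=\mathbb E\big[\omega_g(d_F(x,y))+\eta\|u_F(x)-u_F(y)\|_2\big].$$
This is an $\ell_1$ metric. Since $d_F\ge d$ and $te^{-t/g}\le\omega_g(t)$, inequality (9) gives
$$\omega_g(d)\le\mathbb E\,\omega_g(d_F)\le\omega_g(d)+\frac dl\,ge^{-d/g}\le\Big(1+\frac gl\Big)\omega_g(d).$$
(When $d=\infty$, also $d_F=\infty$, and the outer bounds are immediate.) By (10) and $\min(t,g)\le1.6\,\omega_g(t)$,
$$|\rho^*-\rho|\le\frac gl\,\omega_g(d)+\eta\big(5\,\mathbb E\min(d_F,g)+\min(d,g)\big)\le\Big(\frac gl+18\eta\Big)\omega_g(d)\le\frac\epsilon3\,\rho.$$
So the distortion is at most $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$.

For statement 3, use the matchings of Lemma 5.2. A matched pair has $\rho\le2$ if its edge survives, and $\rho\le3g$ otherwise, so we may take $\Lambda=5$. Points with equal positions have $\rho\le3g$. Points whose positions differ by $Te_i$ have $\rho\ge\eta m\ge\eta pT/5$. Lemma 3.2 gives $c_Y(X)\ge\eta p^{1/q}/(180C)$. ∎

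*Proof of Lemma 5.3.* Let $H$ be the subgraph induced on the vertices within distance $l$ of $S$. It has at most $k\Delta^{l+1}$ vertices. Give each of its edges the weight $l/(l+1)$. By Lemma 5.2, the edges inside any nonempty vertex set $U$ have total weight at most $|U|-1$. By Edmonds' description of the forest polytope [14], such a weight vector is a convex combination of indicator vectors of forests. Thus some random forest on the vertices of $H$ omits each edge with probability $1/(l+1)$.

If $d(x,y)\le l$, a shortest path from $x$ to $y$ lies in $H$, and (9) follows from the union bound. Otherwise (9) is trivial.

For (10), root each component of $F$. Let $x^{(j)}$ be the $j$th ancestor of $x$, repeating the root when necessary, and put
$$u_F(x)=\frac1g\sum_{j=0}^{g-1}\Phi(x^{(j)}).$$
By (8), $\|\Phi(x)-\Phi(x^{(j)})\|_2\le2g$ for $j\le g$. Hence $\|u_F(x)-\Phi(x)\|_2\le2g$, and the left side of (10) is at most $5g$. Also
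$$\|u_F(x)-u_F(x^{(1)})\|_2=\|\Phi(x)-\Phi(x^{(g)})\|_2/g\le2.$$
So both terms on the left side of (10) lie between $0$ and $2d_F(x,y)$. ∎

*Proof of Lemma 5.4.* Let $|S|\le r$ and $l_1=\lceil g\ln(1/\eta)\rceil$. Start with the edgeless forest on $S$. While two components are within distance $l_1$ in $G$, join a closest pair of components by a shortest path. The final forest $F$ has fewer than $rl_1$ edges, and its leaves lie in $S$. Different components are more than $l_1$ apart. Within a component $d_F=d$, because the girth exceeds $2rl_1$.

Let $V$ consist of $S$ and the branch vertices of $F$. Then $|V|\le2r$, and $F$ consists of fewer than $2r$ paths, called *segments*, that join points of $V$. We show that $\rho$ is an $\ell_1$ metric on $V$.

Call a segment *short* if its length is at most $g/(2r)$, and *long* otherwise. Removing the long segments splits $V$ into *clusters*, each of total length at most $g$. Root each cluster, and write $o(x)$ for the root of the cluster of $x$. For $u\in V$, let $A_u$ consist of $u$ and its descendants in its cluster. Let $\ell_u$ be the length of the segment from $u$ to its parent $u^-$, with $\ell_u=g$ if $u$ is a root. Define the $\ell_1$ metric
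$$\tau(x,y)=\sum_{u\text{ not a root}}\ell_u\,\delta_{A_u}(x,y)+\|\Phi(o(x))-\Phi(o(y))\|_2,$$
and define $E$ by
$$\rho=\omega_g(d_F)+\eta\tau+\eta E,\qquad\text{that is,}\qquad E=\rho'-\tau+\frac{\omega_g(d)-\omega_g(d_F)}\eta. \tag{12}$$

Within a cluster $\rho'=d=d_F=\tau$, so $E=0$. The last term of $E$ vanishes within a component of $F$. Between components it equals $-ge^{-d/g}/\eta$ with $d>l_1$, so it lies in $[-g,0]$ and is 1-Lipschitz as a function of $d$. For $x,y$ in different clusters, $\rho'$ is within $4g$ of $\|\Phi(o(x))-\Phi(o(y))\|_2$ from above and within $3g$ from below, by (8). The sum in $\tau$ lies in $[0,2g]$. Therefore
$$|E(x,y)|\le6g,\qquad|E(u,y)-E(u^-,y)|\le3\ell_u,$$
where in the second bound $y$ is outside the cluster of $u$.

For disjoint sets $A,A'$, let $[A,A']$ be the indicator of the pairs with one point in each set. Then
$$2[A,A']=\delta_A+\delta_{A'}-\delta_{A\cup A'}. \tag{13}$$
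Telescoping along the paths to the roots gives $E=\sum c_{uv}[A_u,A_v]$. The sum is over unordered pairs $u,v$ in different clusters, and
$$c_{uv}=E(u,v)-E(u^-,v)-E(u,v^-)+E(u^-,v^-),$$
with the terms that involve the parent of a root omitted. Thus $|c_{uv}|\le6\min(\ell_u,\ell_v)$.

Call the following sets *basic*. If $u$ is not a root and lies in the cluster $W$, then $A_u$ and $W\setminus A_u$ are basic, with weight $\ell_u$. Each cluster, and each union of two clusters, is basic with weight $g$.

We expand each term $c_{uv}[A_u,A_v]$ into cuts. If $c_{uv}<0$, then (13) puts negative coefficients only on $A_u$ and $A_v$. If $c_{uv}>0$, let $W,W'$ be the clusters of $u,v$, and first write
$$[A_u,A_v]=[W,W']-[W\setminus A_u,W']-[A_u,W'\setminus A_v].$$
Drop the terms that involve an empty set, and apply (13) to the rest. In both cases there are at most five negative coefficients. Each is on a basic set, and its absolute value is at most three times the weight of that set. There are at most $2r^2$ pairs. Hence $E$ is a combination of cuts in which only basic sets have negative coefficients, and each of these is at most $30r^2$ times the weight in absolute value.

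It remains to pay for these coefficients with $\omega_g(d_F)$. Use (2), with one flip for each segment. A given segment is left unflipped with probability at least $1/2$. A long segment is flipped with probability at least $1/(7r)$, and a short segment of length $\ell$ with probability at least $\ell/(4g)$. A basic set of weight $\ell$ is crossed by at most one short segment, and if there is one, its length is $\ell$. There are at most $r$ components. So the coefficient of this set in (2) is at least
$$2g\cdot2^{-r}(7r)^{-2r}\frac\ell{4g}\ge\frac\ell2(10r)^{-2r}\ge30r^2\eta\,\ell.$$
Thus (12) expresses $\rho$ as a nonnegative combination of cuts. ∎

## 6. Lower bounds—When the small subspaces are almost Euclidean.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. For every $q\in[2,\infty)$ and all $1\le k\le n$, there is a metric space $X$, with at most $n$ points, such that every subspace with at most $k$ points embeds into $\ell_2$ with distortion $O(\sqrt q)$, while*
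$$c_Y(X)\ge\frac cC\Big(\log\frac nk\Big)^{1/(18q)}$$
*for every Banach space $Y$ of cotype $q$ with constant $C$.*

Let $\theta=1-1/(8q)$ and $\Omega_g(t)=g^{1-\theta}\min(t,g)^\theta$. This function is concave, and $\Omega_g(t)\ge\min(t,g)$. We need a standard embedding of trees, in the style of Assouad [5] and Bourgain [6].

**Lemma 6.2.** *Every finite unweighted forest $F$ admits a map $\zeta_F$ to Hilbert space with*
$$\tfrac17\,\Omega_g(d_F(x,y))\le\|\zeta_F(x)-\zeta_F(y)\|\le O(\sqrt q)\,\Omega_g(d_F(x,y)).$$

*Proof.* Root each component, and attach an infinite ray above each root, so that all ancestors $x^{(j)}$ exist and are distinct. Take an orthonormal basis indexed by the vertices. For each power of two $R\le g$ let
$$\zeta_R(x)=R^{-1/2}\sum_{j=0}^{2R-2}\min(j+1,\,2R-1-j)\,e_{x^{(j)}}.$$
Then $\|\zeta_R(x)\|^2\le2R^2$ and $\|\zeta_R(x)-\zeta_R(x^{(1)})\|^2\le2$. Hence
$$\|\zeta_R(x)-\zeta_R(y)\|^2\le8\min(d_F(x,y),R)^2.$$
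If $d_F(x,y)\ge2R-1$, then one of the two points, say $x$, is such that none of $x^{(0)},\dots,x^{(R-1)}$ is $y$ or an ancestor of $y$. In that case $\|\zeta_R(x)-\zeta_R(y)\|^2\ge R^2/3$.

Put $\zeta_F=\bigoplus_R(g/R)^{1-\theta}\zeta_R$, and let $t=\min(d_F(x,y),g)\ge1$. The largest $R$ with $2R-1\le t$ exceeds $t/4$, which gives the lower bound. Summing separately over $R\le t$ and $R>t$ bounds the squared distance by
$$8\,\Omega_g(t)^2\Big(\frac1{1-4^{-\theta}}+\frac1{1-4^{-(1-\theta)}}\Big)=O(q)\,\Omega_g(t)^2.\qquad∎$$

*Proof of Theorem 6.1.* Apply Lemma 5.2 with $l=g^2$. Choose the largest power of two $p\ge8$ with $c_0pl\le\log(n/k)$, so that $p$ has order $(\log(n/k))^{1/9}$. As before, the theorem is trivial if there is no such $p$. Give $X$ the metric $\rho=\Omega_g(d)+m$.

Let $|S|\le k$, and take $F$ from Lemma 5.3. Map $x\in S$ to the random vector $(\zeta_F(x),u_F(x))$, viewed as an element of a Hilbert space. For each $F$, Lemma 6.2 and (10) bound the distance between the images of $x$ and $y$ from below by a constant multiple of $\Omega_g(d_F)+m\ge\rho$. They bound it from above by $O(\sqrt q)\,\Omega_g(d_F)+m$.

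If $d(x,y)\ge g$, then $\Omega_g(d_F)=\Omega_g(d)$. If $1\le d(x,y)<g$, then (9) gives
$$\mathbb E\,\Omega_g(d_F)^2\le\Omega_g(d)^2+g^2d/l\le2\,\Omega_g(d)^2.$$
So $S$ embeds with distortion $O(\sqrt q)$.

For the lower bound, a matched pair has $\rho\le g^{1-\theta}+1$ if its edge survives, and $\rho\le2g$ otherwise. Since $g^{1-\theta}\le2p^{1/(2q)}$, Lemma 3.2 applies with $\Lambda=8p^{1/(2q)}$, $K=2$, and $\kappa=1/5$. It gives $c_Y(X)\ge p^{1/(2q)}/(260C)$. ∎

## 7. Concluding remarks.

The results above determine which Banach spaces host the negative type metrics, or the locally $\ell_1$ metrics, with bounded distortion. They do not determine the rate at which the distortion grows in the remaining spaces, and we have not optimized the exponents. In Theorem 4.1 the exponent depends on the cotype constant, because the abelian cover has one coordinate for each sign pattern. It would be interesting to know whether a single exponent works for all spaces of finite cotype.

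We also do not settle the question raised in [3] and [23], whether some nontrivial baseline class hosts all $n$-point metrics with distortion $o(\log n)$. Our results do show that a metric in such a class need not be close to any nonuniversal normed space. A positive answer for baseline classes would therefore not automatically give one for Banach spaces.

Two further questions remain. Do the hypermetrics, which satisfy all the $r$-gonal inequalities at once, embed into a space of finite cotype? And must the local distortion in Theorem 6.1 grow with $q$? If it must, Euclidean local structure would have a global consequence that $\ell_1$ local structure lacks.

## Appendix.

*Proof of Lemma 5.2.* Put
$$K=k\Delta^{l+1},\qquad A=2e\Delta l(e\Delta)^l,\qquad M=\big\lceil\max(4eAK,\ 2|B|Al^2g)\big\rceil.$$
Since $\log\Delta=O(p)$ and $\log|B|=O(pl)$, we have $|B|M\le ke^{O(pl)}$. Over each edge of $B$ place an independent uniformly random perfect matching.

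Call a connected subgraph *bad* if it has $v\le K$ vertices and $v-1+t$ edges, where $t=\lfloor(v-1)/l\rfloor+1$. Then $v\le lt\le2K$. A bad subgraph can be described by three pieces of data.

- A root. There are $|B|M$ choices.
- A spanning tree, recorded as a $v$-vertex subtree of the tree of nonbacktracking walks in $B$ from the projection of the root. There are at most $(e\Delta)^v$ choices.
- The $t$ remaining edges, each recorded as a tree vertex together with an edge of $B$ at its projection. There are at most $\binom{v\Delta}t\le(e\Delta l)^t$ choices.

Fix such data, and reveal the lifted tree. Then reveal the other $t$ edges one at a time. For the data to describe a bad subgraph, each of these edges must be new and must end at one of the $v$ vertices. At that moment at most $v$ edges of the relevant matching are known. So this has conditional probability at most $v/(M-v)\le2lt/M$. The expected number of bad subgraphs with $v$ vertices is therefore at most $|B|M\,a_t$, where $a_t=(Alt/M)^t$.

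Each $t$ arises from at most $l$ values of $v$. In the relevant range, $a_{t+1}/a_t\le2eAK/M\le1/2$. Hence the expected number of bad subgraphs is at most
$$2|B|Ml\,a_1=2|B|Al^2\le M/g.$$
Fix an outcome with at most $M/g$ bad subgraphs, and delete one edge from each.

Now every connected subgraph with $v\le K$ vertices has at most $(1+1/l)(v-1)$ edges, since otherwise it would contain a spanning bad subgraph. Summing over components gives the bound for every nonempty set of at most $K$ vertices. ∎
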